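\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theo}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newcommand{\cvP}{\stackrel{\mathrm{P}}{\longrightarrow}}
\newcommand{\cvd}{\stackrel{d}{\longrightarrow}}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\oP}{o_{\mathrm{P}}}
\newcommand{\OP}{O_{\mathrm{P}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\est}{\hat{\xi}_{k,n}}

\begin{document}

\begin{center}
{\large\bf A short proof of the limit theorem for a Pickands type estimator\\
of the extreme value index}\\[2mm]
Claude. Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract} $-$ Gardes and Girard estimate the extreme value index
from the sample maximum and two intermediate order statistics. They obtain a
Gaussian limit when the index is below $-1/2$ and an extreme value limit when
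it is above. We derive all their limit laws, including the one at $-1/2$, from
one factorization of a ratio of spacings. Under exactly their hypotheses, the
factorization also exhibits a deterministic bias, and their conclusion holds if
and only if this bias tends to zero. It does so for the usual choices of the
number of order statistics, but an example shows that it can diverge, so the
original statement needs this correction. A short proof of weak consistency is
given as well.

\section{Introduction}

Let $X_{1,n}\le\dots\le X_{n,n}$ be the order statistics of $n$ independent
observations with distribution function $F$, and write $\bar F=1-F$. We assume
that $F$ has extreme value index $\xi\in\R$, that is, for some $a_n>0$ and
$b_n$,
\begin{equation}\label{doa}
\lim_{n\to\infty}\PP\left[\frac{X_{n,n}-b_n}{a_n}\le x\right]
=G_\xi(x)=\exp\left[-(1+\xi x)_+^{-1/\xi}\right],\qquad x\in\R,
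\end{equation}
where $G_0(x)=\exp(-e^{-x})$. Denote by $U$ the generalized inverse of
$1/\bar F$ and put $\varphi_\theta(x)=\int_1^x u^{\theta-1}du$. By de Haan's
characterization (\cite{HF}, Theorem 1.1.6), (\ref{doa}) is equivalent to
\begin{equation}\label{erv}
\lim_{t\to\infty}\frac{U(tx)-U(t)}{a(t)}=\varphi_\xi(x),\qquad x>0,
\end{equation}
for some positive function $a$. The convergence is locally uniform because $U$
is monotone.

Classical estimators of $\xi$ are due to Hill \cite{Hill} for $\xi>0$, and to
Pickands \cite{Pic} and Dekkers, Einmahl and de Haan \cite{DEH} for
$\xi\in\R$. Pickands' estimator, whose asymptotic theory is developed in
\cite{DH}, is a function of the ratio of two spacings between intermediate
order statistics. Gardes and Girard \cite{GG} extend the upper spacing to the
sample maximum. They prove that the resulting estimator is consistent, and
their main theorem gives its asymptotic distribution. That theorem is also the
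subject of their note \cite{GGnote}; all comparisons below are with the text of
\cite{GG}. We know of no proof by other authors.

The argument of \cite{GG} passes the ratio of spacings through an auxiliary
function $\varphi^*_\xi$, and needs a four-part lemma on the way this function
acts on equivalent sequences. The transformed ratio is then studied in five
cases, and the transformed threshold is expanded in four. Here we take the
logarithm instead. It splits into three terms, which come from the maximum,
from the intermediate order statistics and from the slowly varying part of
$U'$. Each is needed to first order only, and the threshold is handled by the
mean value theorem. From \cite{GG} we keep the starting point: the estimating
equation is inverted by monotonicity, the order statistics are represented by
exponential sums, and the spacings are written as integrals of $U'$. None of
the lemmas of \cite{GG} is assumed.

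Section 2 puts the estimating equation in a convenient form. The results are
stated in Section 3, together with an example showing that the main theorem of
\cite{GG} is not valid as printed when $\xi\le0$. They are proved in Section 4.

\section{Estimation of the extreme value index}

Given integers $1<k'<k<n$, the estimator $\est$ of \cite{GG} is the value of
$\theta$ for which
\begin{equation}\label{def}
\frac{\varphi_\theta(1/k)}{\varphi_\theta(1/k')}
=\frac{X_{n,n}-X_{n-k+1,n}}{X_{n,n}-X_{n-k'+1,n}}.
\end{equation}
From $\varphi_\theta(x)=(x^\theta-1)/\theta$ and $\varphi_0=\ln$, one gets
$\varphi_\theta(1/x)=-\varphi_{-\theta}(x)$ and
\begin{equation}\label{id}
\frac{\varphi_\theta(x)}{\varphi_\theta(y)}
=1+\frac{\varphi_\theta(x/y)}{\varphi_{-\theta}(y)},\qquad x>0,\ y>1.
\end{equation}
Introduce, for $x,y>1$,
\[
g_\theta(x,y)=\frac{\varphi_\theta(x)}{\varphi_{-\theta}(y)},
\qquad\text{and let}\qquad
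R_n=\frac{X_{n,n}-X_{n-k'+1,n}}{X_{n-k'+1,n}-X_{n-k+1,n}}.
\]
By (\ref{id}), the two sides of (\ref{def}) are $1+1/g_\theta(k',k/k')$ and
$1+1/R_n$. For $x>1$, the integral $\varphi_\theta(x)$ increases strictly and
continuously from $0$ to $\infty$ as $\theta$ runs through $\R$, and hence so
does $g_\theta(x,y)$. Thus, as soon as both spacings in $R_n$ are positive,
(\ref{def}) has exactly one root and
\begin{equation}\label{inv}
\est\le\theta\quad\Longleftrightarrow\quad R_n\le g_\theta(k',k/k').
\end{equation}

\section{Main results}

\subsection{Asymptotic properties}

The first statement is the consistency theorem of \cite{GG}.

\begin{theo}\label{th1}
Assume (\ref{doa}), and let $k\to\infty$, $k/n\to0$ and $k/k'\to c>1$. Then
$\est$ is well defined with probability tending to one, and $\est\cvP\xi$.
\end{theo}

For the asymptotic distribution, set $\delta=\min(-\xi,1/2)$ and
\[
r_n=\varphi_\delta(k'),\qquad
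V_k(\xi)=\begin{cases}\varphi_\delta(k)\ln k&\text{if }\xi\ge0,\\
\varphi_\delta(k)&\text{if }\xi<0,\end{cases}
\qquad
\lambda=\begin{cases}1&\text{if }\xi>0,\\ 1/2&\text{if }\xi=0,\\
c^{-\delta}\ln(c)/(1-c^{\xi})&\text{if }\xi<0.\end{cases}
\]
Let $T_j=1/\bar F(X_{n-j+1,n})$; the variables $N_n$ and $K_{j,n}$ of \cite{GG}
are $T_1$ and $T_1/T_j$. In this notation, the two hypotheses of \cite{GG} read
as follows.
\begin{itemize}
\item[$(H1)$] $U$ is differentiable and $U'(x)=x^{\xi-1}\ell(x)$, with $\ell$
positive and slowly varying.
\item[$(H2)$]
$\displaystyle r_n\sup_{T_{k'}\le x\le T_1}
\left|\frac{\ell(x)}{\ell(T_{k'})}-1\right|\cvP0$.
\end{itemize}
Define a weighted mean of $\ell$ on $[x,y]$, and a deterministic sequence, by
\[
\bar\ell(x,y)=\frac{\int_x^y u^{\xi-1}\ell(u)\,du}{\int_x^y u^{\xi-1}\,du},
\qquad
B_n=r_n\ln\frac{\ell(2n/k')}{\bar\ell(n/k,n/k')}.
\]
Finally, let $E$ be standard exponential, let $Z$ be standard normal and
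independent of $E$, write $\Phi$ for the distribution function of $Z$, and put
\[
\Psi_\xi(t)=\begin{cases}
\exp(-e^{-t})&\text{if }\xi>0,\\
\exp(-e^{-t/2})&\text{if }\xi=0,\\
\exp\left[-[1+t\ln(c)/\varphi_\xi(1/c)]_+^{-1/\xi}\right]
 &\text{if }-1/2<\xi<0,\\
\PP\left[2(\sqrt c-1)(1-\sqrt E)+\sqrt{c-1}\,Z\le t\ln c\right]
 &\text{if }\xi=-1/2,\\
\Phi\left[-t\ln(c)/(2\xi\sqrt{c-1})\right]&\text{if }\xi<-1/2.
\end{cases}
\]
For $\xi\ne-1/2$ these are the laws found in \cite{GG}, where the law at
$\xi=-1/2$ is left implicit.

\begin{theo}\label{th2}
Assume the conditions of Theorem \ref{th1} with $k=ck'$, together with $(H1)$
and $(H2)$. Then, for every $t\in\R$,
\begin{equation}\label{main}
\PP[V_k(\xi)(\est-\xi)\le t]=\Psi_\xi(t-B_n/\lambda)+o(1).
\end{equation}
In particular,
\begin{equation}\label{limit}
\lim_{n\to\infty}\PP[V_k(\xi)(\est-\xi)\le t]=\Psi_\xi(t)
\quad\text{for all }t\in\R
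\end{equation}
if and only if $B_n\to0$.
\end{theo}

\begin{cor}\label{cor1}
Under the hypotheses of Theorem \ref{th2}, (\ref{limit}) holds in each of the
following cases:
\begin{itemize}
\item[i)] $\xi>0$;
\item[ii)] $k'$ is a regularly varying function of $n$ with index
$\rho\in[0,1)$, for instance $k'\sim n^\rho(\ln n)^\tau$;
\item[iii)] $(H2)$ remains true with $T_k$ in place of $T_{k'}$.
\end{itemize}
\end{cor}

\begin{rem}\
\begin{itemize}
\item[i)] Theorem 2 of \cite{GG} has the same hypotheses as Theorem \ref{th2}
and asserts (\ref{limit}) unconditionally. Corollary \ref{cor3} below shows
that this assertion is false for every $\xi\le0$. Since the condition $B_n\to0$
is necessary, Theorem \ref{th2} proves the assertion in every case in which it
is true.
\item[ii)] The gap is in the proof of Lemma 6 of \cite{GG}, where the lower
spacing is treated by analogy with the upper one. The lower spacing depends on
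$\ell$ over $[T_k,T_{k'}]$, whereas $(H2)$ concerns $[T_{k'},T_1]$. The
condition tacitly used there is iii) of Corollary \ref{cor1}.
\end{itemize}
\end{rem}

\subsection{Examples}

The correction does not affect the two models treated in Corollary 1 of
\cite{GG}.

\begin{cor}\label{cor2}
Assume $(H1)$ and $k=ck'\to\infty$, and let $\alpha,\beta>0$. Then
(\ref{limit}) holds if
\begin{itemize}
\item[i)] (Model A) $\ell(x)=\alpha+O(x^{-\beta})$ and
$r_n(n/k')^{-\beta}\to0$, or if
\item[ii)] (Model B) $\ell(x)=\alpha(\ln x)^{-\beta}[1+O(\ln\ln x/\ln x)]$ and
$r_n(\ln k'+\ln\ln n)/\ln n\to0$.
\end{itemize}
\end{cor}

\noindent The bias can however dominate when $\ell$ converges very fast and
$k/n$ tends to zero slowly.

\begin{cor}\label{cor3}
Let $\xi\le0$ and take, for $x>1$ and $n$ large,
\[
U(x)=\int_1^x u^{\xi-1}(1+e^{-u})\,du,\qquad
k'=\left\lfloor\frac{n}{2\ln\varphi_\delta(n)}\right\rfloor,\qquad k=4k'.
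\]
All hypotheses of Theorem \ref{th2} are satisfied, and
$V_k(\xi)(\est-\xi)\cvP-\infty$.
\end{cor}

\section{Proofs of the main results}

Two elementary lemmas are used; they are checked in the Appendix. The proof of
Theorem \ref{th2} does not rely on Theorem \ref{th1}.

\subsection{Preliminary results}

Let $\Gamma_j=E_1+\dots+E_j$, where the $E_i$ are independent standard
exponential variables. The vector $(\Gamma_j/\Gamma_{n+1})_{j\le n}$ is
distributed as an ordered uniform sample (\cite{Rei}, Section 1.6). We may
therefore take
\[
X_{n-j+1,n}=U(T_j),\qquad T_j=\Gamma_{n+1}/\Gamma_j.
\]
Under $(H1)$ this agrees with the earlier meaning of $T_j$, since $U$ is then
strictly increasing and so $\bar F(U(x))=1/x$. Put
\[
K_n=T_1/T_{k'}=\Gamma_{k'}/E_1,\qquad C_n=T_{k'}/T_k=\Gamma_k/\Gamma_{k'}.
\]

\begin{lem}\label{lem1}
Let $k$ and $k'$ be as in Theorem \ref{th1}.
\begin{itemize}
\item[i)] $T_j=(n/j)[1+\OP(k^{-1/2})]$ for $j\in\{k',k\}$, $K_n/k'\cvP1/E_1$
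and $C_n\cvP c$.
\item[ii)] If $k=ck'$, then
$\big(E_1,\sqrt{k'}(1-C_n/c)\big)\cvd\big(E,\sqrt{1-1/c}\,Z\big)$.
\end{itemize}
\end{lem}

\begin{lem}\label{lem2}
If $k=ck'\to\infty$ then, for every $t\in\R$,
\[
r_n\ln\frac{g_{\xi+t/V_k(\xi)}(k',c)}{g_\xi(k',c)}\to\lambda t.
\]
\end{lem}

\noindent We also use the uniform convergence theorem (\cite{BGT}, Theorem
1.2.1): if $\ell$ is slowly varying, then $\ell(xu)/\ell(x)\to1$ as
$x\to\infty$, uniformly for $u$ in compact subsets of $(0,\infty)$.

\subsection{Proof of Theorem \ref{th1}}

We sum increments of $U$ along a geometric grid, a classical device (\cite{Res},
Lemma 0.13) also used in \cite{GG}. Choosing $c$ as the ratio of the grid makes
$g_\theta$ itself appear, because $\sum_{i=1}^jc^{i\theta}=g_\theta(c^j,c)$.

Fix nonzero numbers $\alpha'<\alpha<\xi<\beta<\beta'$ and let
$D(t)=U(t)-U(t/c)$. By (\ref{erv}), $D(t)$ is eventually positive and
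$D(ct)/D(t)\to c^\xi$. Hence, for all large $t$, we have
$c^{i\alpha}\le D(c^it)/D(t)\le c^{i\beta}$ for every $i\ge1$. Summing over $i$
and placing $x$ between two consecutive powers of $c$ gives
\[
g_\alpha(x/c,c)\le\frac{U(tx)-U(t)}{D(t)}\le g_\beta(cx,c),\qquad x>c.
\]
Take $t=T_{k'}$ and $x=K_n$. By (\ref{erv}) and Lemma \ref{lem1} i),
$U(T_{k'})-U(T_k)=D(T_{k'})[1+\oP(1)]$. So, with probability tending to one,
both spacings are positive and
\[
g_\alpha(K_n/c,c)\le R_n[1+\oP(1)]\le g_\beta(cK_n,c).
\]
Since $g_\theta(x,y)=(x^\theta-1)/(1-y^{-\theta})$ for $\theta\neq0$ and
$K_n/k'\cvP1/E_1$,
\[
\frac{g_\beta(cK_n,c)}{g_{\beta'}(k',k/k')}\cvP
\begin{cases}0&\text{if }\beta'>0,\\
(c^{-\beta'}-1)/(c^{-\beta}-1)<1&\text{if }\beta'<0.\end{cases}
\]
The ratio $g_{\alpha'}(k',k/k')/g_\alpha(K_n/c,c)$ has the same limit with
$(\alpha',\alpha)$ in place of $(\beta,\beta')$. It follows from (\ref{inv})
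that $\PP[\alpha'<\est\le\beta']\to1$, and $\alpha',\beta'$ can be taken
arbitrarily close to $\xi$. \qed

\subsection{Proof of Theorem \ref{th2}}

By $(H1)$, the two spacings in $R_n$ equal
$T_{k'}^\xi\,\varphi_\xi(K_n)\,\bar\ell(T_{k'},T_1)$ and
$T_{k'}^\xi\,\varphi_{-\xi}(C_n)\,\bar\ell(T_k,T_{k'})$. They are positive, and
\begin{equation}\label{fact}
\frac{R_n}{g_\xi(k',c)}=
\underbrace{\frac{\varphi_\xi(K_n)}{\varphi_\xi(k')}}_{A_{1,n}}\times
\underbrace{\frac{\varphi_{-\xi}(c)}{\varphi_{-\xi}(C_n)}}_{A_{2,n}}\times
\underbrace{\frac{\bar\ell(T_{k'},T_1)}{\bar\ell(T_k,T_{k'})}}_{A_{3,n}}.
\end{equation}

\noindent\underline{First factor.} If $\xi>0$, then $A_{1,n}\cvP E_1^{-\xi}$
and $r_n\to1/\xi$. If $\xi\le0$, then (\ref{id}) gives
$A_{1,n}=1+\varphi_\xi(K_n/k')/\varphi_{-\xi}(k')$, where
$\varphi_{-\xi}(k')\to\infty$ and $r_n/\varphi_{-\xi}(k')\to\ind\{\xi\ge-1/2\}$.
In both cases, with $\xi_-=\min(\xi,0)$,
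\begin{equation}\label{A1}
r_n\ln A_{1,n}\cvP\varphi_{\xi_-}(1/E_1)\,\ind\{\xi\ge-1/2\}.
\end{equation}

\noindent\underline{Second factor.} By (\ref{id}),
$1/A_{2,n}=1+\varphi_{-\xi}(C_n/c)/\varphi_\xi(c)$. Since
$\varphi_{-\xi}(u)\sim u-1$ as $u\to1$ and
$r_n/\sqrt{k'}\to2\cdot\ind\{\xi\le-1/2\}$, Lemma \ref{lem1} ii) gives
\begin{equation}\label{A2}
r_n\ln A_{2,n}=\frac{2\sqrt{k'}(1-C_n/c)}{\varphi_\xi(c)}\,
\ind\{\xi\le-1/2\}+\oP(1).
\end{equation}

\noindent\underline{Third factor.} Let $x_n=n/k'$. The interval $[T_{k'},T_1]$
contains $2x_n$ with probability tending to one, and $r_n$ is bounded away from
zero. So $(H2)$ yields $\bar\ell(T_{k'},T_1)/\ell(2x_n)=1+\oP(1/r_n)$. For the
denominator, let $\ell_n=\bar\ell(x_n/c,x_n)$ and
$f_n(u)=u^{\xi-1}[\ell(x_nu)/\ell_n-1]$. Then $\int_{1/c}^1f_n=0$, and
$f_n\to0$ locally uniformly by the uniform convergence theorem. As $T_k/x_n$
and $T_{k'}/x_n$ are within $\OP(k^{-1/2})$ of $1/c$ and $1$,
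\[
\frac{\bar\ell(T_k,T_{k'})}{\ell_n}-1
=\int_{T_k/x_n}^{T_{k'}/x_n}f_n(u)\,du\Big/
\int_{T_k/x_n}^{T_{k'}/x_n}u^{\xi-1}du=\oP(k^{-1/2}).
\]
Since $r_n=O(k^{1/2})$, we obtain
\begin{equation}\label{A3}
r_n\ln A_{3,n}=B_n+\oP(1).
\end{equation}

\noindent\underline{Conclusion.} By (\ref{fact})--(\ref{A3}) and Lemma
\ref{lem1} ii), the variable $S_n=r_n\ln[R_n/g_\xi(k',c)]-B_n$ converges in
distribution to
\[
S=\varphi_{\xi_-}(1/E)\,\ind\{\xi\ge-1/2\}
+\frac{2\sqrt{1-1/c}}{\varphi_\xi(c)}\,Z\,\ind\{\xi\le-1/2\}.
\]
The law of $S$ is continuous, so the distribution functions converge uniformly.
Hence (\ref{inv}) and Lemma \ref{lem2} give
\[
\PP[V_k(\xi)(\est-\xi)\le t]=\PP[S_n\le\lambda t-B_n+o(1)]
=\PP[S\le\lambda t-B_n]+o(1).
\]
This is (\ref{main}), because $\PP[S\le\lambda t]=\Psi_\xi(t)$. Indeed,
$\varphi_\theta(1/E)$ has distribution function $G_\theta$, which settles
$\xi>-1/2$ since $\xi\lambda=\ln(c)/\varphi_\xi(1/c)$ for $-1/2<\xi<0$. For
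$\xi\le-1/2$ the coefficient of $Z$ in $S/\lambda$ is $-2\xi\sqrt{c-1}/\ln c$,
and for $\xi=-1/2$ the other term of $S/\lambda$ is
$2(\sqrt c-1)(1-\sqrt E)/\ln c$.

Finally, $\Psi_\xi$ is continuous, and strictly increasing near $0$. By
(\ref{main}), $B_n\to0$ therefore implies (\ref{limit}), and (\ref{limit}) at
$t=0$ implies $B_n\to0$. \qed

\begin{rem}
For $\xi<0$, the first two factors of (\ref{fact}) fluctuate around $1$ at the
orders $k^{\xi}$ and $k^{-1/2}$. The larger of the two determines the limit
law, which explains the change at $\xi=-1/2$. For $\xi>0$, the Gumbel limit
arises from $\ln(K_n/k')$, as it does for the estimator of de Haan and Resnick
\cite{HR}.
\end{rem}

\subsection{Proofs of the corollaries}

Write $\omega(x,y)$ for the oscillation of $\ln\ell$ on $[x,y]$. Since $r_n$ is
bounded away from zero, $(H2)$ is equivalent to $r_n\omega(T_{k'},T_1)\cvP0$,
and condition iii) of Corollary \ref{cor1} to $r_n\omega(T_k,T_1)\cvP0$.

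\medskip
\noindent{\bf Proof of Corollary \ref{cor1}} $-$ We show that $B_n\to0$. Note
that $|B_n|\le r_n\omega(n/k,2n/k')$.

i) Here $r_n$ is bounded, and $\omega(n/k,2n/k')\to0$ by the uniform
convergence theorem.

ii) Choose $\eta>0$ with $\eta^{1-\rho}<1/c$ and apply $(H2)$ at the sample
size $m=\lfloor\eta n\rfloor$. We have $k'(m)\sim\eta^\rho k'(n)$, so $r_m/r_n$
has a positive limit. By Lemma \ref{lem1} i), the endpoints of the interval in
$(H2)$ at size $m$, divided by $n/k'(n)$, tend in probability to
$\eta^{1-\rho}$ and $\infty$. This interval therefore contains
$[n/k(n),2n/k'(n)]$ with probability tending to one. Hence the deterministic
sequence $r_n\omega(n/k,2n/k')$ tends to zero.

iii) We have $|r_n\ln A_{3,n}|\le r_n\omega(T_k,T_1)\cvP0$, and (\ref{A3})
applies. \qed

\medskip
\noindent{\bf Proof of Corollary \ref{cor2}} $-$ Integrating $(H1)$ gives
(\ref{erv}) with $a(t)=t^\xi\ell(t)$. In Model A, the condition on $k'$ forces
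$k/n\to0$, and $\omega(T_k,T_1)=O(T_k^{-\beta})=\OP[(n/k')^{-\beta}]$. In Model
B it forces $\ln k=o(\ln n)$, and
\[
\omega(T_k,T_1)\le\beta\,\frac{\ln(K_nC_n)}{\ln T_k}
+O\left(\frac{\ln\ln T_k}{\ln T_k}\right)
=\OP\left(\frac{\ln k'+\ln\ln n}{\ln n}\right).
\]
In both models $r_n\omega(T_k,T_1)\cvP0$, so $(H2)$ holds and Corollary
\ref{cor1} iii) applies. \qed

\medskip
\noindent{\bf Proof of Corollary \ref{cor3}} $-$ Let $F$ be the distribution
function of $U(1/W)$, with $W$ uniform on $(0,1)$. Then $(H1)$ holds with
$\ell(x)=1+e^{-x}$, and so does (\ref{doa}). Since $\ln k'\sim\ln n$, we have
$r_n\to\infty$ and $n/k'\sim2\ln r_n$. By Lemma \ref{lem1} i), the expression
in $(H2)$ is at most
\[
r_ne^{-T_{k'}}=r_n^{-1+\oP(1)}\cvP0.
\]
On the other hand, the subinterval $[n/(4k'),n/(3k')]$ carries a fixed fraction
$p>0$ of the weight in $\bar\ell(n/k,n/k')$. Thus
\[
\bar\ell(n/k,n/k')\ge1+pe^{-n/(3k')}=1+r_n^{-2/3+o(1)},
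\qquad \ell(2n/k')=1+r_n^{-4+o(1)}.
\]
It follows that $B_n\le-r_n^{1/3+o(1)}\to-\infty$, and the probability in
(\ref{main}) tends to $1$ for every $t$. \qed

\bigskip
\begin{center}APPENDIX\end{center}

\noindent{\bf Proof of Lemma \ref{lem1}} $-$ Part i) follows from
$\Gamma_j/j=1+\OP(j^{-1/2})$. For ii), write
\[
1-\frac{C_n}{c}
=\frac{(c-1)\Gamma_{k'}-(\Gamma_k-\Gamma_{k'})}{c\,\Gamma_{k'}}.
\]
The numerator is a difference of two independent sums. It has mean zero and
variance $(c-1)^2k'+(c-1)k'=c(c-1)k'$. Divided by $\sqrt{k'}$, it tends in
distribution to $\sqrt{c(c-1)}\,Z$ by the central limit theorem. Deleting the
summand $E_1$ leaves this limit unchanged and makes the numerator independent
of $E_1$. Since $\Gamma_{k'}/k'\cvP1$, the joint convergence follows. \qed

\medskip
\noindent{\bf Proof of Lemma \ref{lem2}} $-$ Let $h(s)=1/(1-e^{-s})-1/s$,
extended continuously by $h(0)=1/2$. For $x>1$, the derivative of
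$\ln\varphi_\theta(x)$ in $\theta$ is $h(\theta\ln x)\ln x$. By the mean value
theorem, the quantity in the lemma equals
\[
t\,\frac{r_n}{V_k(\xi)}\,
\big[h(\theta_n\ln k')\ln k'+h(-\theta_n\ln c)\ln c\big],
\qquad \theta_n=\xi+O(1/V_k(\xi))\to\xi.
\]
If $\xi\ge0$, then $r_n/V_k(\xi)\sim1/\ln k'$, and $h(\theta_n\ln k')$ tends to
$h(+\infty)=1$ for $\xi>0$ and to $h(0)=1/2$ for $\xi=0$, as $V_k(0)=\ln^2k$.
If $\xi<0$, then $r_n/V_k(\xi)\to c^{-\delta}$ and the bracket is
\[
\frac{\ln k'}{1-(k')^{-\theta_n}}+\frac{\ln c}{1-c^{\theta_n}}
\to\frac{\ln c}{1-c^\xi}.
\]
The limit is $\lambda t$ in each case. \qed

\end{document}
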